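\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\avg}{\frac1N\sum_{t=p+1}^n}

\begin{document}

\title{Linear Processes of Infinite Order with Non-Gaussian Innovations:\\ Log-concave Maximum Likelihood Deconvolution and its Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the recovery of the filter and the innovations of a two-sided vector linear process from a single record. We assume only that the innovation components are independent and non-Gaussian with finite variance, that the filter is square summable, and that the spectral density has an integrable log-determinant. We fit a long autoregression with unrestricted roots by log-concave maximum likelihood. After an automatic clipping step, the estimated filter converges almost surely in $\ell^2$ and the residuals recover the innovations in mean square, up to scale, delay and labelling. The innovations need not be log-concave or have a density, and the filter need not be rational, causal, absolutely summable or invertible. Under a weak flatness constraint on the fitted filter, its order may be any $p_n\to\infty$ with $p_n=o(n)$, and consistency can fail when $p_n$ is proportional to $n$. No constraint is needed if $p_n=o(n^{1/3})$.
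\end{abstract}

\section{Introduction}

Many time series are modelled as a sequence of independent shocks passed through a linear filter. In seismology, communications and macroeconomics, the shocks and the filter are themselves the objects of interest, and neither is observed. Gaussian likelihood methods estimate the spectral density, but they cannot see the phase of the filter. For non-Gaussian shocks the phase is identifiable under very weak conditions (Cheng, 1992; Chan, Ho and Tong, 2006). Donoho (1981) explained how it may be found in principle, by filtering the data so that the output has the least possible standardized entropy. See Pham (2002) for multivariate criteria of this kind.

The consistency results known to us require much more than identifiability. They rest on one of the following:
\begin{enumerate}[(a)]
\setlength{\itemsep}{0pt}
\item a finite-dimensional model for the filter, as in Velasco and Lobato (2018) or Gouri\'eroux, Monfort and Renne (2020);
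\item a known non-vanishing cumulant, together with higher moments and summability conditions, as in Lii and Rosenblatt (1982);
\item a special type of innovation, for instance discrete (Gamboa and Gassiat, 1996) or sparse (Sun and Donoho, 2021).
\end{enumerate}

Our starting point is the log-concave maximum likelihood estimator (LCMLE) of Chen (2015), which maximizes the likelihood jointly over the model parameters and all log-concave innovation densities. Building on the regression theory of D\"umbgen, Samworth and Schuhmacher (2011), Chen showed that it is consistent for the coefficients of a causal, invertible ARMA model of known order, even if the true density is not log-concave. Samworth and Yuan (2012) found the same robustness in independent component analysis. Davis and Zhang (2018) treated noncausal and noninvertible ARMA models whose noise is log-concave or close to it. In these time series results the filter has a fixed, finite number of parameters.

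We show that the ARMA assumption can be abandoned along with the distributional one. The log-concave likelihood of a long autoregression deconvolves every full-rank, purely nondeterministic linear process with independent, non-Gaussian, finite-variance shocks. The main features of the result are these:
\begin{enumerate}[(a)]
\setlength{\itemsep}{0pt}
\item one estimator serves for all such processes, including those with long memory, spectral zeros or discrete shocks;
\item it recovers the whole impulse response, the individual shocks and their distributions, almost surely;
\item no bandwidth, cumulant or contrast function has to be selected;
\item subject to the flatness constraint (\ref{Eq:flat}), any order $p_n\to\infty$ with $p_n=o(n)$ may be used, and this range cannot be extended to orders proportional to $n$.
\end{enumerate}
For comparison, Berk (1974) fitted autoregressions of order $o(n^{1/3})$ to estimate the spectral density alone. D\"umbgen et al.\ (2011, Theorem~3.7) allow $o(n)$ covariates in a regression with fixed design. Here the design is made from the errors themselves, and the likelihood contains a Jacobian term.

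Our results concern global maximizers of the likelihood, and we give neither rates nor a guarantee for any particular algorithm. Unlike Chen's ARMA theorem, they require finite variances.

Section~\ref{Sec:construct} constructs the estimator and Section~\ref{Sec:theory} states its existence and consistency. Section~\ref{Sec:clip} describes the clipped version, which converges in mean square. All proofs are in the appendix.

\section{Linear processes}

We observe $X_1,\ldots,X_n\in\R^d$ from
\begin{equation}\label{Eq:model}
X_t=\mu+\sum_{k\in\mathbb Z}\Psi_k\epsilon_{t-k},
\end{equation}
where $\mu\in\R^d$, the $\Psi_k$ are real $d\times d$ matrices and $\epsilon_t=(\epsilon_{t1},\ldots,\epsilon_{td})^T$.

A filter is identified with its transfer function $g(z)=\sum_kg_kz^k$ on the unit circle $\T$, and $(g*X)_t=\sum_kg_kX_{t-k}$. An integral with no measure indicated is taken with respect to the uniform probability measure $\lambda$ on $\T$, and ``in measure'' refers to $\lambda$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|g\|_2^2=\int|g|^2=\sum_k|g_k|^2$, and $e_1,\ldots,e_d$ for the coordinate vectors. The assumptions on the process are:
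\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[\textbf{(A.1)}] The variables $\epsilon_{tj}$, $t\in\mathbb Z$, $1\le j\le d$, are independent. The law $Q_j$ of $\epsilon_{tj}$ does not depend on $t$, has mean zero and finite positive variance, and is not Gaussian.
\item[\textbf{(A.2)}] $\|\Psi\|_2<\infty$ and $\int\log|\det\Psi|>-\infty$.
\end{enumerate}
The second part of \textbf{(A.2)} is the classical condition for $\{X_t\}$ to be purely nondeterministic of full rank. If some $Q_j$ were Gaussian, the phase of the $j$th column $\psi_j$ of $\Psi$ would not be identifiable.

\subsection{The log-concave maximum likelihood estimator}\label{Sec:construct}

Let $\mathcal F$ be the class of upper semicontinuous log-concave densities on $\R$, and put
\[
L(Q)=\sup_{f\in\mathcal F}\int\log f\,dQ.
\]
Multiplying a random variable by $c$ subtracts $\log|c|$ from $L$. We fix the scales in (\ref{Eq:model}) by requiring $L(Q_j)=0$ for all $j$, which loses no generality. Let $f_j^*$ be the density attaining $L(Q_j)$. It is the density of $Q_j$ whenever $Q_j$ is log-concave.

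Let $p=p_n$ and $N=n-p$. A non-zero row vector $a(z)$ of $d$ real polynomials of degree at most $p$ is called \emph{admissible} if
\begin{equation}\label{Eq:flat}
\|a\|_2\le M_n\exp\int\log|a|.
\end{equation}
This bounds the ratio of the quadratic mean of the gain to its geometric mean. Roots may lie inside, on or outside $\T$. We assume
\begin{enumerate}
\item[\textbf{(A.3)}] $p_n\to\infty$, $M_n\to\infty$ and $p_n\log^2M_n=o(n)$.
\end{enumerate}
With the default choice $M_n=n/p_n$, this says exactly that $p_n\to\infty$ and $p_n=o(n)$.

Let $\Theta_n$ be the set of $d\times d$ polynomial matrices $A$ with admissible rows $a_1,\ldots,a_d$. The log-likelihood is
\[
l_n(f_1,\ldots,f_d,A)=\sum_{i=1}^d\avg\log f_i\big((a_i*X)_t\big)+\int\log|\det A|.
\]
The last term is the Jacobian per observation. It vanishes for a causal scalar autoregression with $A(0)=1$, and we then obtain the likelihood of Chen (2015), apart from the treatment of initial values. Write $Q_{n,a}$ for the empirical distribution of $(a*X)_t$, $p<t\le n$. The estimator is defined in two steps.
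\begin{enumerate}[(i)]
\item Let $\hat A_n$ maximize the profile log-likelihood
\[
\Upsilon_n(A)=\sum_{i=1}^dL(Q_{n,a_i})+\int\log|\det A|
\]
over $\Theta_n$, where $\Upsilon_n(A)=-\infty$ if $\det A\equiv0$. Rescaling a row changes neither its admissibility nor $\Upsilon_n$, so we scale the rows $\hat a_{ni}$ to have $L(Q_{n,\hat a_{ni}})=0$.
\item Let $\hat\epsilon_{ti}$, $p<t\le n$, be the values $(\hat a_{ni}*X)_t$ minus their average. Let $\hat f_{ni}$ be the log-concave maximum likelihood density estimate computed from them.
\end{enumerate}
We call $(\hat A_n,\hat f_{n1},\ldots,\hat f_{nd})$ the LCMLE.

\subsection{Theoretical properties}\label{Sec:theory}

\begin{thm}[Existence]\label{Thm:exist}
Under \textbf{(A.1)}--\textbf{(A.3)}, almost surely the LCMLE exists for all large $n$, and
\[
\max_{A\in\Theta_n}\Upsilon_n(A)\to-\int\log|\det\Psi|.
\]
\end{thm}

\begin{thm}[Consistency]\label{Thm:main}
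Under \textbf{(A.1)}--\textbf{(A.3)}, the following holds almost surely. There are permutations $\pi_n$ of $\{1,\ldots,d\}$, signs $s_{ni}\in\{-1,1\}$ and integer delays $k_{ni}=o(n)$ such that, for each $i$,
\begin{gather}
\hat a_{ni}(z)\Psi(z)-s_{ni}z^{k_{ni}}e_{\pi_n(i)}^T\to0\quad\text{in measure},\label{Eq:filter}\\
\avg\big|s_{ni}\hat\epsilon_{ti}-\epsilon_{t-k_{ni},\pi_n(i)}\big|\to0,\label{Eq:shocks}\\
\int_\R\big|\hat f_{ni}(s_{ni}x)-f^*_{\pi_n(i)}(x)\big|\,dx\to0.\label{Eq:density}
\end{gather}
The same is true for every sequence $A_n\in\Theta_n$, scaled as in step (i), with $\Upsilon_n(A_n)\to-\int\log|\det\Psi|$.
\end{thm}

\noindent\textbf{Remarks}:
\begin{enumerate}[1.]
\setlength{\itemsep}{0pt}
\item Signs, delays and labels cannot be determined from the law of $\{X_t\}$.
\item By (\ref{Eq:shocks}), the empirical distribution of the residuals estimates $Q_j$ itself, whether or not $Q_j$ is log-concave.
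\item The order may be chosen from the data. Subtract from $\Upsilon_n(A)$ any non-negative penalty that tends to zero for each fixed degree, such as that of AIC or BIC. By Lemma~\ref{Lem:approx} below, the last sentence of the theorem applies to the penalized maximizer.
\end{enumerate}

The proof does not use a uniform law of large numbers over $\Theta_n$. For $d=1$ its main ideas are as follows.
\begin{enumerate}[1.]
\setlength{\itemsep}{0pt}
\item The functional $-L$ obeys the entropy power inequality. At the population level, the likelihood is therefore largest when $a\Psi$ is a multiple of a pure delay.
\item Suppose that a fixed filter $a$ fits the data well with a probability that is not exponentially small. Restricted invertibility and stationarity then show that $a\Psi$ has bounded energy outside a small set of frequencies.
\item That small set acts like a regression on few covariates. Concentration for convex functions disposes of it, and point 1 forces $a\Psi$ to be close to a delay.
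\item Hence the wrong filters that fit well have exponentially small volume. A single such filter would be surrounded by too many others, so none exists.
\end{enumerate}

For moderate orders the constraint can be dropped.

\begin{cor}\label{Cor:free}
Assume \textbf{(A.1)} and \textbf{(A.2)}, and let $p_n\to\infty$ with $p_n=o(n^{1/3})$. Then Theorems~\ref{Thm:exist} and \ref{Thm:main} hold for the maximizer of $\Upsilon_n$ over all polynomial matrices of degree at most $p_n$.
\end{cor}

The condition $p_n=o(n)$ cannot be removed, even for white noise with a log-concave density.

\begin{prop}[Sharpness]\label{Prop:sharp}
Let $d=1$ and let $X_t=\epsilon_t$ be \emph{i.i.d.} logistic. Suppose that $p_n/n\to\gamma\in(0,1)$ and $M_n=n/p_n$. Then with positive probability there is no sequence of LCMLEs satisfying (\ref{Eq:filter}), whatever signs and delays are used.
\end{prop}

\subsection{The clipped log-concave maximum likelihood estimator}\label{Sec:clip}

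The columns $\hat\psi_{ni}$ of $\hat A_n^{-1}$ estimate those of $\Psi$. Convergence in measure does not rule out narrow spikes, which would spoil the estimated impulse responses. We remove them by matching the sample variance, a device also used to calibrate the smoothed estimator in Chen (2015).

Let $[x]_K=x\min(1,K/|x|)$ and $S_n^2=n^{-1}\sum_{t=1}^n|X_t-\bar X|^2$. Define
\[
v_n(K)=\sum_{i=1}^d\big\|[\hat\psi_{ni}]_K\big\|_2^2\;\avg[\hat\epsilon_{ti}]_K^2,
\qquad
\hat K_n=\max\{K\in(0,n]:v_n(K)\le S_n^2+1/K\}.
\]
The \emph{clipped LCMLE} consists of $\tilde\psi_{ni}=[\hat\psi_{ni}]_{\hat K_n}$ and $\tilde\epsilon_{ti}=[\hat\epsilon_{ti}]_{\hat K_n}$.

\begin{thm}[Consistency in mean square]\label{Thm:clip}
Under the assumptions of Theorem~\ref{Thm:main} or of Corollary~\ref{Cor:free}, almost surely, for each $i$,
\[
\big\|s_{ni}z^{k_{ni}}\tilde\psi_{ni}-\psi_{\pi_n(i)}\big\|_2\to0
\quad\text{and}\quad
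\avg\big(s_{ni}\tilde\epsilon_{ti}-\epsilon_{t-k_{ni},\pi_n(i)}\big)^2\to0.
\]
\end{thm}

By Parseval's identity, the first assertion is convergence in $\ell^2$ of the entire two-sided impulse response.

\section{Appendix}

\subsection{Preliminaries}

It is convenient to work with $H=-L$. Thus $H(P)=\inf_{V\in\mathcal V}\int V\,dP$, where $\mathcal V=\{-\log f:f\in\mathcal F\}$. Every $V\in\mathcal V$ satisfies $V(y)\ge\alpha|y|-\beta$ for some $\alpha>0$ and $\beta$. We write $H(\xi)$ for $H$ of the law of $\xi$, and $H_n(a)=H(Q_{n,a})$. Let $D_1$ be the first Mallows (Wasserstein) distance. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

The first lemma collects Theorems 2.2, 2.14, 2.15 and 3.5, Remarks 2.3--2.4 and Lemma 3.1 of D\"umbgen et al.\ (2011).

\begin{lem}\label{Lem:DSS}
Let all the distributions below have finite mean.
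\begin{enumerate}[(i)]
\setlength{\itemsep}{0pt}
\item If $P$ is a point mass then $H(P)=-\infty$. Otherwise $H(P)$ is finite and is attained by a unique $U\in\mathcal V$. The law $P^*$ with density $e^{-U}$ satisfies $\int\phi\,dP^*\le\int\phi\,dP$ for every convex $\phi:\R\to(-\infty,\infty]$.
\item $H(m+b\xi)=H(\xi)+\log|b|$ for $b\ne0$, and $\E|\xi-\E\xi|\le e^{H(\xi)}$.
\item If $D_1(P_n,P)\to0$ then $H(P_n)\to H(P)$. If $P$ is non-degenerate, then also $P_n^*\to P^*$ in total variation.
\item If $P_n\to P$ weakly and $P$ is non-degenerate, then $\liminf H(P_n)\ge H(P)$. If moreover $H(P_n)\to H(P)$, then $D_1(P_n,P)\to0$.
\item If $\xi$ is non-degenerate and independent of $\eta$, then $H(\xi+\eta)\ge H(\xi)$, with equality only if $\eta$ is constant.
\end{enumerate}
\end{lem}

We use three further published results.

\smallskip\noindent\emph{Convex concentration} (Talagrand, 1995; Ledoux, 2001, Section 4.2). If $Y$ has independent coordinates bounded in absolute value by $\ell$, and $F$ is convex and $\Lambda$-Lipschitz, then, with universal constants,
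\begin{equation}\label{Eq:tal}
\Prob\big(|F(Y)-\E F(Y)|\ge x\big)\le C\exp\{-cx^2/(\ell\Lambda)^2\}.
\end{equation}

\noindent\emph{Restricted invertibility} (Spielman and Srivastava, 2012, Theorem 2 with $\epsilon=1/2$). If $G\ne0$ is a positive semidefinite $m\times m$ matrix, there is an index set $I$ with
\begin{equation}\label{Eq:SS}
|I|\ge\Big\lfloor\frac{\operatorname{tr}G}{4\|G\|_{\rm op}}\Big\rfloor
\quad\text{and}\quad
G_{II}\succeq\frac{\operatorname{tr}G}{4m}\,\mathrm{Id}.
\end{equation}

\noindent\emph{Szeg\H{o}'s inequality} (see Wiener and Masani, 1957). If $\Gamma$ is the block Toeplitz matrix with $m$ block rows generated by an integrable positive semidefinite symbol $W$, then
\begin{equation}\label{Eq:szego}
\log\det\Gamma\ge m\int\log\det W.
\end{equation}

\subsection{Proofs}

Assumptions \textbf{(A.1)}--\textbf{(A.3)} are in force except in the proof of Proposition~\ref{Prop:sharp}. Recall that $H(Q_j)=0$. We begin with two properties of $H$. The first combines Lemma~\ref{Lem:DSS}(i) with the Shannon--Stam inequality, in the spirit of Donoho (1981); compare Theorems 2 and 3 of Samworth and Yuan (2012).

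\begin{lem}\label{Lem:epi}
\begin{enumerate}[(i)]
\item For independent, integrable, non-degenerate $\xi$ and $\eta$, we have $e^{2H(\xi+\eta)}\ge e^{2H(\xi)}+e^{2H(\eta)}$. The inequality is strict unless both are Gaussian.
\item For each $\zeta>0$ there is $\delta\in(0,1)$ with the following property. Let $Z=\sum_lb_l\xi_l$ be a finite sum, where the $\xi_l$ are independent with laws in $\{Q_1,\ldots,Q_d\}$. If $|b|^2\ge1-\delta$ and $H(Z)\le9\delta$, then $b$ is within distance $\zeta$ of a signed coordinate vector.
\end{enumerate}
\end{lem}

\begin{proof}
(i) In the notation of Lemma~\ref{Lem:DSS}(i), the function $x\mapsto x\int U\,dP+\log\int_\R e^{-xU(y)}dy$ is minimized at $x=1$. Differentiating gives $\int U\,dP=\int U\,dP^*$, so $H(P)$ is the differential entropy $h(P^*)$. Let $\xi^*,\eta^*$ be independent with the starred laws. For every $V\in\mathcal V$,
\[
\E V(\xi+\eta)\ge\E V(\xi^*+\eta^*)\ge h(\xi^*+\eta^*).
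\]
The entropy power inequality (Stam, 1959; Carlen and Soffer, 1991) states that $e^{2h(\xi^*+\eta^*)}\ge e^{2h(\xi^*)}+e^{2h(\eta^*)}$, with equality only for Gaussian summands.

It remains to see that $\xi$ is Gaussian if $\xi^*$ is. In that case $U$ is quadratic. The two means agree by Lemma~\ref{Lem:DSS}(i), so the identity above shows that the variances agree. The function $y\mapsto\E(\xi-y)_+-\E(\xi^*-y)_+$ is non-negative and continuous, and its integral is half the difference of the variances. Hence it vanishes, and the two laws coincide.

(ii) Otherwise take counterexamples with $\delta\to0$. By (i), $|b|^2\le e^{2H(Z)}$, so $|b|\to1$ and $H(Z)\to0$. Along a subsequence, $\max_l|b_l|\to\beta<1$. All second moments are bounded, so weak convergence below implies convergence in $D_1$.

If $\beta=0$, Lindeberg's theorem gives a subsequential limit $N(0,v)$ with $v\ge\min_j\operatorname{var}(Q_j)$. Then $H(Z)\to\frac12\log(2\pi ev)$. This is positive, because $Q_j^*$ is not Gaussian and therefore $0=H(Q_j)<\frac12\log\{2\pi e\operatorname{var}(Q_j)\}$.

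If $\beta>0$, split off the largest term. Along a subsequence $Z$ converges in law to $\pm\beta\xi+\eta$, with independent summands and $\xi\sim Q_j$ for some $j$. By (i) and continuity, $e^{2H(\eta)}\ge1-\beta^2$. The strict inequality in (i) gives $\lim H(Z)>0$. In both cases we have a contradiction.
\end{proof}

\begin{lem}\label{Lem:finite}
For each $\delta\in(0,1]$ there is a finite set $\mathcal V_\delta\subset\mathcal V$ of Lipschitz functions with the following property. If $P$ has finite mean and $H(P)\le\delta$, then $\int V(y-m)\,dP(y)\le2\delta$ for some $V\in\mathcal V_\delta$ and $m\in\R$.
\end{lem}

\begin{proof}
We may assume $H(P)=\delta$. Indeed, dilating $P$ about its mean, or replacing a point mass by a law with the same mean, increases the integrals of convex functions. Translate $P$ so that its optimal $U$ has its minimum $u_0$ at zero. Then $u_0\le\delta$. For $x\in(0,1)$ the function $U(x\,\cdot)-\log x$ is in $\mathcal V$, so $\delta\le x\delta+(1-x)u_0-\log x$. Letting $x\uparrow1$ gives $u_0\ge\delta-1$, and hence $|u_0|\le1$.

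If $w=U(y)-u_0$ is finite, convexity on the segment from $0$ to $y$ gives
\[
1\ge e^{-u_0}|y|\int_0^1e^{-wx}dx\ge e^{-u_0}|y|/(1+w).
\]
Thus $U(y)\ge|y|/e-2$, and $\int|y|\,dP\le3e$.

For $R\ge26$, consider $\inf_x\{U(x)+R|y-x|\}$. This convex minorant of $U$ is $R$-Lipschitz and at least $|y|/e-2$. It agrees with $U$ on an interval containing zero, and has slope $\pm R$ outside that interval. Keep it on $[-R,R]$, continue it by tangent lines, and call the result $U_R$. Then $|y|/4-2\le U_R(y)\le U(y)$ and
\[
1\le\int_\R e^{-U_R(y)}dy\le1+2e/R+8e^{2-R/4}\le e^{\delta/2}
\]
for $R=R(\delta)$ large. Normalizing $U_R$ yields $V\in\mathcal V$ with $V\le U+\delta/2$.

As $P$ varies, these functions $V$ are $R$-Lipschitz, bounded at zero, and affine on each side of $[-R,R]$. So they form a totally bounded set in the norm $\sup_y|V(y)|/(1+|y|)$. Let $\mathcal V_\delta$ be a finite $\delta/20$-net of that set.
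\end{proof}

Next we need a small ball estimate. For related bounds see Rudelson and Vershynin (2015). Here $\epsilon$ denotes the sequence of all the $\epsilon_{tj}$, and $|\cdot|_1$ is the $\ell^1$ norm.

\begin{lem}\label{Lem:ball}
There are $K_0,c,C>0$, depending only on the $Q_j$, such that every real matrix $T$ with $k$ square summable rows and $TT^T\succeq K_0\,\mathrm{Id}$ satisfies
\[
\Prob\Big(\min_{m\in\R}|T\epsilon-m\mathbf 1|_1\le20k\Big)\le Ce^{-ck}.
\]
\end{lem}

\begin{proof}
We may take $k$ large. We first show that if $W$ has $k$ orthonormal rows, then
\begin{equation}\label{Eq:ball}
\sup_{y\in\R^k}\Prob\big(|W\epsilon-y|\le c_0\sqrt k\big)\le Ce^{-c_1k}.
\end{equation}
The square of the left side is at most $\Prob(|W(\epsilon-\epsilon')|\le2c_0\sqrt k)$, where $\epsilon'$ is an independent copy of $\epsilon$. Write $\epsilon_l-\epsilon_l'=\chi_lw_l$, with $w_l\ge0$ and independent uniform signs $\chi_l$. Choose $\alpha>0$ such that $\Prob(\alpha\le w_l\le1/\alpha)\ge4\alpha$ for all $l$.

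The columns $W_l$ of $W$ satisfy $|W_l|\le1$ and $\sum_l|W_l|^2=k$. Fix a finite set of indices carrying at least half of this sum, and let $I$ consist of those among them with $\alpha\le w_l\le1/\alpha$. By Hoeffding's inequality, $\sum_{l\in I}|W_l|^2\ge\alpha k$ except with probability at most $e^{-2\alpha^2k}$. Condition on such $(w_l)$ and on the signs outside $I$. Then $|W(\epsilon-\epsilon')|$ is a convex, $\alpha^{-1}$-Lipschitz function of the remaining signs, with second moment at least $\alpha^3k$. By (\ref{Eq:tal}) its variance is bounded, so its mean is at least $\frac12\sqrt{\alpha^3k}$. A second use of (\ref{Eq:tal}) gives (\ref{Eq:ball}) with $c_0=\alpha^{3/2}/8$.

By rounding towards zero, each vector of $\ell^1$ norm at most $20k$ lies within Euclidean distance $R\sqrt k$ of a point of $R\mathbb Z^k$ with $\ell^1$ norm at most $20k$. For any $x>0$, the number of these points is at most $\{e^{20x/R}\coth(x/2)\}^k$. Choosing $x$ and then $R$ large makes this at most $e^{c_1k/2}$. For each such point $y$, suppose that $|T\epsilon-m\mathbf1-y|\le R\sqrt k$ for some $m$. Multiply by $(TT^T)^{-1/2}$ and project onto the orthogonal complement of $(TT^T)^{-1/2}\mathbf1$. We obtain $|W\epsilon-y'|\le R\sqrt{k/K_0}$, where $W$ has $k-1$ orthonormal rows and $y'$ is non-random. For $K_0$ large, (\ref{Eq:ball}) and a union bound finish the proof.
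\end{proof}

Let $N'=\lfloor N/2\rfloor$. For a row filter $g$, let $T(g)$ be the matrix taking $\epsilon$ to $((g*\epsilon)_t)_{1\le t\le N'}$. Then $T(g)T(g)^T$ is the Toeplitz matrix with symbol $|g|^2$. The next lemma uses restricted invertibility in terms of a tail sum of singular values, as in Naor and Youssef (2017).

\begin{lem}\label{Lem:energy}
Let $a$ be a non-random row of degree at most $p$, and let $\sigma_1\ge\cdots\ge\sigma_{N'}$ be the singular values of $T(a\Psi)$. If $\sum_{i\ge k}\sigma_i^2\ge4K_0N'$, then $\Prob(H_n(a)\le1)\le Ce^{-ck}$, where $c,C$ depend only on the $Q_j$.
\end{lem}

\begin{proof}
Let $G=T(a\Psi)T(a\Psi)^T$, and obtain $G'\preceq G$ by capping its eigenvalues at $\sigma_k^2$. Then $\operatorname{tr}G'\ge k\|G'\|_{\rm op}$ and $\operatorname{tr}G'\ge4K_0N'$. By (\ref{Eq:SS}) there is $I\subset\{1,\ldots,N'\}$ with $|I|\ge\lfloor k/4\rfloor$ and $G_{II}\succeq K_0\,\mathrm{Id}$.

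Put $r_t=(a*X)_t$ for $p<t\le n$, with average $\bar r$. If $H_n(a)\le1$, then $\sum_t|r_t-\bar r|\le eN$ by Lemma~\ref{Lem:DSS}(ii). Therefore
\[
\frac1{N'}\sum_{h=0}^{N'-1}\sum_{t\in I}|r_{p+h+t}-\bar r|\le3e|I|,
\]
and the inner sum is at most $20|I|$ for at least half of the shifts $h$. For each $h$ this has probability at most $Ce^{-c|I|}$, by stationarity and Lemma~\ref{Lem:ball}. Apply Markov's inequality to the number of such shifts.
\end{proof}

\noindent\textbf{A circular approximation.}
Let $\epsilon^{[\ell]}_{tj}=[\epsilon_{tj}]_\ell-\E[\epsilon_{tj}]_\ell$ and $\omega_\ell^2=\E|\epsilon_0-\epsilon_0^{[\ell]}|^2$, so that $\omega_\ell\to0$. Write $\circledast$ for circular convolution of sequences indexed by $1,\ldots,n$. We claim that there are non-random integers $m_n\to\infty$, with $m_n\le p_n$, and positive numbers $\tau_n\to0$, with the following property. If $\Psi^{(n)}=\sum_{|k|\le m_n}\Psi_kz^k$, then almost surely, for all large $n$,
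\begin{equation}\label{Eq:Omega}
\frac1n\sum_{t=1}^n\big|X_t-\mu-(\Psi^{(n)}\circledast\epsilon)_t\big|^2\le\tau_n^2,
\qquad
\frac1n\sum_{t=1}^n\big|\epsilon_t-\epsilon_t^{[\ell]}\big|^2\le\omega_\ell^2+\frac1\ell\quad(\ell=1,\ldots,m_n).
\end{equation}
For a fixed $m$ in place of $m_n$, with $\E|\sum_{|k|>m}\Psi_k\epsilon_{-k}|^2+1/m$ in place of $\tau_n^2$, this follows from the ergodic theorem. (Wrapping around changes $2m$ terms by $o(\sqrt n)$ each.) Choose increasing $n_m$ such that $p_n\ge m$ for $n\ge n_m$, and such that a failure at some $n\ge n_m$ has probability at most $2^{-m}$. Put $m_n=m$ for $n_m\le n<n_{m+1}$ and apply the Borel--Cantelli lemma. We denote the event (\ref{Eq:Omega}) by $\Omega_n$.

Let $\T_n$ be the set of $n$th roots of unity, and $R_n=\tau_n^{-1/2}$. Suppose that $E\subset\T_n$ contains $1$ and is closed under conjugation. Let $\mathcal S_E$ be the space of vectors in $\R^n$ whose discrete Fourier transform vanishes outside $E$. It has dimension $|E|$ and contains the constants.

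Let $a$ be a row of degree at most $p$ with $|a|\le R_n$ on $\T_n\setminus E$. Let $b$ be the real circular filter whose transfer function is $a\Psi^{(n)}$ on $\T_n\setminus E$ and zero on $E$. Ordinary and circular convolution with $a$ agree for $t>p$. So, by Parseval's identity, on $\Omega_n$ we have
\begin{equation}\label{Eq:circ}
(a*X)_t=(b\circledast\epsilon)_t+v_t+w_t\quad(p<t\le n),
\qquad v\in\mathcal S_E,\quad\frac1n\sum_{t=1}^nw_t^2\le\tau_n.
\end{equation}

We also use the following fact.
\begin{enumerate}
\item[\textbf{(F)}] If $g$ is a row of trigonometric polynomials of degree $D=o(n)$, the following three distribution functions differ uniformly by $o(1)$: that of $|g|$ under $\lambda$, that of $|g|$ under the uniform law on $\T_n$, and the empirical one of the singular values of $T(g)$.
\end{enumerate}
Indeed, each set $\{|g|>x\}$ consists of $O(D+1)$ arcs. Moreover $T(g)T(g)^T$ differs by a matrix of rank $O(D)$ from the circulant whose eigenvalues are the values of $|g|^2$ on $\T_{N'}$.

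\medskip
We now come to the key estimate. Let $\mathcal M_n=\{\pm z^ke_j^T:|k|\le\sqrt{np_n},\ 1\le j\le d\}$, and define
\[
\Delta_n(a)=\min_{u\in\mathcal M_n}\int\min(1,|a\Psi-u|),
\qquad
J_\delta(a)=\frac12\int\log(|a\Psi|^2+\delta^2).
\]

\begin{prop}\label{Prop:fixed}
For all $\zeta,C_1>0$ there is $\kappa\in(0,1)$ with the following property. If $n\ge1/\kappa$, and $a$ is a non-random row of degree at most $p_n$ with $\|a\|_2\le C_1M_n$, $J_\kappa(a)\ge-\kappa$ and $\Delta_n(a)\ge\zeta$, then
\[
\Prob\big(\Omega_n\cap\{H_n(a)\le\kappa\}\big)\le\exp(-\kappa n/\log M_n).
\]
\end{prop}

\begin{proof}
Suppose not. Then along a subsequence there are $\kappa_n\to0$ and rows $a_n$ that satisfy the hypotheses with $\kappa=\kappa_n$, while
\begin{equation}\label{Eq:likely}
\Prob\big(\Omega_n\cap\{H_n(a_n)\le\kappa_n\}\big)>\exp(-\kappa_nn/\log M_n).
\end{equation}
We reach a contradiction in four steps.

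\smallskip\noindent\textbf{(a) The limiting spectrum.}
Let $\sigma_i$ be the singular values of $T(a_n\Psi)$. Choose integers $k_n\to\infty$ with $k_n\log M_n=o(n)$ and $\kappa_nn/\log M_n=o(k_n)$. By (\ref{Eq:likely}) and Lemma~\ref{Lem:energy},
\begin{equation}\label{Eq:energy}
\sum_{i\ge k_n}\sigma_i^2<4K_0N'
\end{equation}
for large $n$. Passing to a subsequence, the empirical law of the $\sigma_i$ converges weakly to a probability measure $\nu$. We claim that
\begin{equation}\label{Eq:nu}
1\le\int x^2\,d\nu(x)\le4K_0.
\end{equation}

The upper bound follows from (\ref{Eq:energy}). For the lower bound, factor $T(a_n\Psi)=\mathbf A\mathbf P$. Here $\mathbf P$ takes $\epsilon$ to $(X_t-\mu)_{1-p\le t\le N'}$, and $\mathbf A$ is the $N'\times d(N'+p)$ matrix of convolution with $a_n$. Then $\sum_i\sigma_i\le|\mathbf A||\mathbf P|\le CnM_n$. For fixed $\delta>0$, Jensen's inequality gives
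\[
\sum_{i\le k_n}\log(\sigma_i^2+\delta^2)\le2k_n\log(CnM_n/k_n+\delta)=o(n).
\]
On the other hand, once $\kappa_n\le\delta$, (\ref{Eq:szego}) gives
\[
\sum_{i\le N'}\log(\sigma_i^2+\delta^2)\ge2N'J_\delta(a_n)\ge-2N'\kappa_n.
\]
The terms with $i>k_n$ are uniformly integrable by (\ref{Eq:energy}). Hence $\int\log(x^2+\delta^2)\,d\nu\ge0$, and so $\int x^2d\nu\ge1-\delta^2$. Letting $\delta\to0$ proves (\ref{Eq:nu}).

\smallskip\noindent\textbf{(b) From singular values to frequencies.}
Put $q_n=a_n\Psi^{(n)}$, which has degree at most $2p_n$. The matrix $\Gamma=\mathbf P\mathbf P^T$ has trace $O(n)$, and $\log\det\Gamma\ge-Cn$ by (\ref{Eq:szego}) and \textbf{(A.2)}. So, for $\delta\in(0,1)$, at most $Cn/\log(1/\delta)$ of its eigenvalues are below $\delta^2$. If $\Pi$ is the corresponding spectral projection, then $\mathbf A\Gamma\mathbf A^T\succeq\delta^2\mathbf A(\mathrm{Id}-\Pi)\mathbf A^T$. Consequently
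\[
\#\{i:\sigma_i(\mathbf A)>x/\delta\}\le\#\{i:\sigma_i>x\}+Cn/\log(1/\delta).
\]
Thus the empirical laws of the singular values of $\mathbf A$ are tight. By \textbf{(F)}, so are the laws of $|a_n|$ on $\T$ and on $\T_n$. In particular,
\begin{equation}\label{Eq:qn}
a_n\Psi-q_n\to0\quad\text{in measure}.
\end{equation}

Next, $T(a_n\Psi)-T(q_n)=\mathbf A\mathbf P'$, where $|\mathbf P'|^2=(N'+p)\|\Psi-\Psi^{(n)}\|_2^2=o(n)$. For any small fixed $\theta>0$ and $i=\lceil\theta n\rceil$, we get $\sigma_{2i}(\mathbf A\mathbf P')\le\sigma_i(\mathbf A)\sigma_i(\mathbf P')\to0$. By Weyl's inequalities, the singular values of $T(q_n)$ also have limit law $\nu$. By \textbf{(F)}, the law of $|q_n|$ on $\T_n$ converges to $\nu$.

\smallskip\noindent\textbf{(c) Removing the exceptional frequencies.}
Fix $\zeta'\in(0,1/16)$ with $\sqrt{\zeta'}+\zeta'<\zeta$, and let $\delta$ correspond to $\zeta'$ in Lemma~\ref{Lem:epi}(ii). Let $\Lambda$ bound the Lipschitz constants in $\mathcal V_\delta$. Fix an integer $\ell_0$ such that $\Lambda\omega_\ell\sqrt{5K_0}\le\delta$ for all $\ell\ge\ell_0$. Let $K$ be a large number with $\nu(\{K\})=0$, and put
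\[
E_n=\{1\}\cup\{z\in\T_n:|a_n(z)|>R_n\text{ or }|q_n(z)|>K\}.
\]
Let $b_n$ be the corresponding filter in (\ref{Eq:circ}), with coefficient vector in $\R^{dn}$. By (b), $|E_n|/n\to\nu((K,\infty))$ and $|b_n|^2\to\int_{[0,K]}x^2d\nu$. For $K$ large, (\ref{Eq:nu}) therefore gives $1-\delta\le|b_n|^2\le5K_0$ eventually. The variables $(b_n\circledast\epsilon)_t$ have a common law, that of $Z_n$ say. We claim that $H(Z_n)\le9\delta$ eventually.

For $V\in\mathcal V_\delta$ and $y\in\R^{dn}$, set
\[
F_V(y,v)=\avg V\big((b_n\circledast y)_t+v_t\big),
\qquad
\bar F_V(y)=\inf_{v\in\mathcal S_{E_n}}F_V(y,v).
\]
Both are convex and $\Lambda K/\sqrt N$-Lipschitz in $y$. The mean effect of truncation has a bound that does not involve $K$:
\begin{equation}\label{Eq:trunc}
\E\sup_v\big|F_V(\epsilon,v)-F_V(\epsilon^{[\ell]},v)\big|\le\Lambda|b_n|\omega_\ell\le\delta\qquad(\ell\ge\ell_0).
\end{equation}

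On the event in (\ref{Eq:likely}), Lemma~\ref{Lem:finite} and (\ref{Eq:circ}) give $\bar F_V(\epsilon)\le2\delta+o(1)$ for some $V\in\mathcal V_\delta$. By (\ref{Eq:Omega}), this implies $\bar F_V(\epsilon^{[\ell]})\le3\delta$ for large $n$, where $\ell\ge\ell_0$ is fixed and large in terms of $K$. As $\mathcal V_\delta$ is finite, for each $n$ some non-random $V$ satisfies $\Prob(\bar F_V(\epsilon^{[\ell]})\le3\delta)\ge e^{-o(n)}$. By (\ref{Eq:tal}), $\E\bar F_V(\epsilon^{[\ell]})\le3\delta+o(1)$. Two uses of (\ref{Eq:trunc}) give $\E\bar F_V(\epsilon^{[\ell_0]})\le5\delta+o(1)$. By (\ref{Eq:tal}) again,
\[
\Prob\big(\bar F_V(\epsilon^{[\ell_0]})<6\delta\big)\to1.
\]

In the rest of this step, constants may depend on $\delta$ but not on $K$. By Markov's inequality, $N^{-1}\sum_{t>p}|(b_n\circledast\epsilon^{[\ell_0]})_t|\le C$ with probability at least $1/2$. On that event, $F_V(\epsilon^{[\ell_0]},v)<6\delta$ forces $N^{-1}\sum_{t>p}|v_t|\le C$, because $V$ grows at least linearly. This ball in $\mathcal S_{E_n}$ has a $\delta/\Lambda$-net, in the same seminorm, with at most $e^{C|E_n|}$ points. So with probability at least $1/3$, some point $v$ of the net has $F_V(\epsilon^{[\ell_0]},v)\le7\delta$.

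For non-random $v$, translation invariance of $\mathcal V$ gives $\E F_V(\epsilon,v)\ge H(Z_n)$. If $H(Z_n)>9\delta$, then $\E F_V(\epsilon^{[\ell_0]},v)\ge8\delta$ by (\ref{Eq:trunc}). A union bound and (\ref{Eq:tal}) would then give
\[
1/3\le C\exp\big(C|E_n|-cN/K^2\big).
\]
By (\ref{Eq:nu}), $K^2\nu((K,\infty))\to0$ as $K\to\infty$. If $K$ was chosen large enough, the right side therefore tends to zero. This proves the claim.

\smallskip\noindent\textbf{(d) Locating the delay.}
By Lemma~\ref{Lem:epi}(ii) and Parseval's identity, there is $u_n=\pm z^ke_j^T$, with $|k|\le n/2$, such that
\[
\frac1n\sum_{z\in\T_n}\big|q_n(z)\mathbf 1\{z\notin E_n\}-u_n(z)\big|^2\le\zeta'^2.
\]
Each point of $E_n$ contributes $1$ to the sum. Hence $|q_n-u_n|\le\sqrt{\zeta'}$ outside a fraction $\zeta'$ of $\T_n$.

Let $g$ be the $j$th entry of $q_n$, with its real and imaginary parts clipped to $[-1,1]$. Then
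\[
\Big|\frac1n\sum_{z\in\T_n}g(z)z^{-k}\Big|\ge1-\sqrt{\zeta'}-3\zeta'\ge\frac12.
\]
The real and imaginary parts of $g$ have $O(p_n)$ monotone pieces, so $g$ has total variation $O(p_n)$. For $k\ne0$, summation by parts bounds the left side by $Cp_n/|k|$. Thus $k=O(p_n)$, and $u_n\in\mathcal M_n$ for large $n$. Now \textbf{(F)} applies to $q_n-u_n$. With (\ref{Eq:qn}) it gives $\Delta_n(a_n)\le\sqrt{\zeta'}+\zeta'+o(1)<\zeta$, a contradiction.
\end{proof}

Since $|\Psi^{-1}|\le C|\Psi|^{d-1}/|\det\Psi|$, the function $\log|\Psi^{-1}|$ is integrable. So $\int\log|a\Psi|$ is finite for every non-zero polynomial row $a$. Let $\mathcal A_n$ be the set of admissible rows scaled so that $\int\log|a\Psi|=0$. From $|a|\le|a\Psi||\Psi^{-1}|$ and (\ref{Eq:flat}), we have $\|a\|_2\le C_0M_n$ on $\mathcal A_n$, where $C_0=\exp\int\log|\Psi^{-1}|$.

\begin{prop}\label{Prop:row}
Almost surely, the following holds along every subsequence and for all $a_n\in\mathcal A_n$ with $\limsup H_n(a_n)\le0$. We have $\Delta_n(a_n)\to0$ and $H_n(a_n)\to0$. Moreover, if $u_n=s_nz^{k_n}e_{j_n}^T$ attains $\Delta_n(a_n)$, and $r_t=(a_n*X)_t$ has average $\bar r$ over $p<t\le n$, then
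\begin{equation}\label{Eq:row}
\avg\big|s_n(r_t-\bar r)-\epsilon_{t-k_n,j_n}\big|\to0,
\end{equation}
and the $D_1$ distance from the empirical law of $s_n(r_t-\bar r)$ to $Q_{j_n}$ tends to zero.
\end{prop}

\begin{proof}
\textbf{(a) From one filter to all filters.}
We compare volumes, much as one compares prior masses in Bayesian consistency proofs (Schwartz, 1965). Fix $\zeta>0$, put $C_1=C_0+1$ and take $\kappa$ from Proposition~\ref{Prop:fixed}. Regard rows as points of $\R^{d(p+1)}$. Let $\mathcal B_n$ be the random subset of the ball of radius $C_1M_n$ on which
\[
J_\kappa(a)\ge-\kappa,\qquad\Delta_n(a)\ge\zeta,\qquad H_n(a)\le\kappa.
\]
By Fubini's theorem, its relative volume times $\mathbf1_{\Omega_n}$ has mean at most $\exp(-\kappa n/\log M_n)$. As $\log M_n=o(\sqrt n)$, Markov's inequality and the Borel--Cantelli lemma show that almost surely, for large $n$,
\begin{equation}\label{Eq:vol}
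\text{the relative volume of }\mathcal B_n\text{ is at most }\exp\{-\kappa n/(2\log M_n)\}.
\end{equation}

Suppose that some $a\in\mathcal A_n$ has $H_n(a)\le\kappa/4$ and $\Delta_n(a)\ge2\zeta$. Let $\xi$ be uniform on the ball of a small fixed radius $\rho\le1$. We have $\int|\xi\Psi|\le\rho\|\Psi\|_2$ and $J_\kappa(a)\ge0$. So, if $\rho$ is small,
\[
\Delta_n(a+\xi)\ge\zeta\quad\text{and}\quad J_\kappa(a+\xi)\ge-\rho\|\Psi\|_2/\kappa\ge-\kappa.
\]
Averaging over $\xi$ only, almost surely for large $n$,
\[
\E_\xi\avg(\xi*X)_t^2\le\frac{\rho^2}N\sum_{t=1}^n|X_t|^2\le C\rho^2.
\]
Lemma~\ref{Lem:finite} with $\delta=\kappa/4$ now shows that $H_n(a+\xi)\le\kappa/2+C\rho$ for at least half of the $\xi$, with $C$ independent of $\rho$ and $a$. For small $\rho$, these points $a+\xi$ lie in $\mathcal B_n$. Its relative volume is then at least
\[
\tfrac12\{\rho/(C_1M_n)\}^{d(p+1)}=\exp\{-O(p_n\log M_n)\}.
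\]
By \textbf{(A.3)}, this contradicts (\ref{Eq:vol}) for large $n$. Letting $\zeta\downarrow0$ through a sequence proves $\Delta_n(a_n)\to0$.

\smallskip\noindent\textbf{(b) Narrow-band signals are asymptotically independent of the shocks.}
Fix a bounded Lipschitz function $\phi$ on $\R^2$ and numbers $C',\theta>0$. If $\alpha>0$ is small enough, then almost surely, for large $n$,
\begin{equation}\label{Eq:indep}
\bigg|\avg\Big\{\phi(\epsilon_{t-k,j},v_t)-\int\phi(y,v_t)\,dQ_j(y)\Big\}\bigg|\le\theta
\end{equation}
for all $j$, all $|k|\le n$, all $E$ with $|E|\le\alpha n$, and all $v\in\mathcal S_E$ with $N^{-1}\sum_{t>p}|v_t|\le C'$.

To see this, it suffices to prove the bound $\theta/2$ for $v$ in a net of $e^{C|E|}$ points. There are then at most $d(2n+1)\exp\{C\alpha\log(1/\alpha)n\}$ choices of $(j,k,E,v)$. Each fails with probability at most $2e^{-cn}$, by Hoeffding's inequality, where $c,C$ do not depend on $\alpha$. The total is summable for small $\alpha$. We intersect these almost sure events over rational $C',\theta$ and over a countable convergence-determining family of functions $\phi$.

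\smallskip\noindent\textbf{(c) Recovery of the shocks.}
Since $a_n\Psi-u_n\to0$ in measure, the laws of $|a_n|\le|a_n\Psi||\Psi^{-1}|$ are tight. Hence $a_n\Psi^{(n)}-u_n\to0$ in measure. This row has degree $o(n)$. By \textbf{(F)}, there are $\theta_n\to0$ such that
\[
E_n=\{1\}\cup\{z\in\T_n:|a_n|>R_n\text{ or }|a_n\Psi^{(n)}-u_n|>\theta_n\}
\]
has $o(n)$ points. With this set in (\ref{Eq:circ}), $b\circledast\epsilon-u_n\circledast\epsilon$ is the sum of an element of $\mathcal S_{E_n}$ and a vector of mean square $O(\theta_n^2)$. Also $(u_n\circledast\epsilon)_t=s_n\epsilon_{t-k_n,j_n}$ except at $o(n)$ times. These times are negligible by the Cauchy--Schwarz inequality, since $\sum_{|t|\le2n}|\epsilon_t|^2=O(n)$. Thus
\[
s_n(r_t-\bar r)=\epsilon_{t-k_n,j_n}+v_t+w_t,\qquad v\in\mathcal S_{E_n},\qquad\avg|w_t|\to0.
\]
By Lemma~\ref{Lem:DSS}(ii), the average of $|r_t-\bar r|$ is bounded, and hence so is that of $|v_t|$.

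Any subsequence has a further one along which $j_n=j$ and the empirical law of $v_t$ converges weakly to the law of an integrable variable $\eta$. By (\ref{Eq:indep}), the empirical law of $s_n(r_t-\bar r)$ converges weakly to that of $\epsilon_{0j}+\eta$, with independent summands. Lemma~\ref{Lem:DSS}(iv)--(v) gives
\[
0=H(Q_j)\le H(\epsilon_{0j}+\eta)\le\liminf H_n(a_n)\le\limsup H_n(a_n)\le0.
\]
So $H_n(a_n)\to0$, the variable $\eta$ is constant, and the convergence holds in $D_1$. Comparing means gives $\eta=0$. Under the uniform law on $t$, the difference in (\ref{Eq:row}) therefore tends to zero in probability, and both of its terms are uniformly integrable. This proves (\ref{Eq:row}).
\end{proof}

The last ingredient is a lower bound for the maximized likelihood.

\begin{lem}\label{Lem:approx}
For every $\delta>0$ there is a fixed polynomial matrix $A$, lying in $\Theta_n$ for all large $n$, such that almost surely $\lim\Upsilon_n(A)\ge-\int\log|\det\Psi|-\delta$.
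\end{lem}

\begin{proof}
Let $\mathcal G_R$ be the set of complex $d\times d$ matrices with all singular values in $[1/R,R]$. It is compact and path connected. Put $G=\Psi^{-1}$ where $\Psi\in\mathcal G_R$, and $G=\mathrm{Id}$ elsewhere. By dominated convergence, both
\begin{equation}\label{Eq:two}
\|G\Psi-\mathrm{Id}\|_2\quad\text{and}\quad\Big|\int\log|\det(G\Psi)|\Big|
\end{equation}
are as small as we please for large $R$.

With $R$ fixed, $G$ is a limit in measure of continuous $\mathcal G_R$-valued functions satisfying $G(\bar z)=\overline{G(z)}$. To construct them, approximate $G$ by step functions on the upper half circle. Join consecutive values by paths run over short arcs, take the value $\mathrm{Id}$ at $\pm1$, and reflect. Each such continuous function is the uniform limit of its Fej\'er means, which have real coefficients. In both approximations the matrices and their inverses are eventually uniformly bounded, so the quantities (\ref{Eq:two}) converge. We may thus take $G$ to be a trigonometric polynomial.

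Let $A=z^kG$, with $k$ large enough to clear the negative powers. Then $A\in\Theta_n$ eventually. After centring, the law of $(a_i*X)_0$ is within $D_1$ distance $C\|G\Psi-\mathrm{Id}\|_2$ of $Q_i$. By the ergodic theorem and $p_n=o(n)$, $Q_{n,a_i}$ converges in $D_1$ to the law of $(a_i*X)_0$, almost surely. Lemma~\ref{Lem:DSS}(iii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:exist}]
Proposition~\ref{Prop:row} implies that, almost surely,
\begin{equation}\label{Eq:lower}
\liminf_{n\to\infty}\inf_{a\in\mathcal A_n}H_n(a)\ge0.
\end{equation}
In particular, for large $n$, $H_n$ is finite and continuous on the admissible rows. The maps $a\mapsto\int\log|a|$ and $A\mapsto\int\log|\det A|$ are upper semicontinuous, by Fatou's lemma. So the admissible rows of unit norm form a compact set, and $\Upsilon_n$ attains a finite maximum.

Scale the rows of $A\in\Theta_n$ to lie in $\mathcal A_n$. Then
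\begin{equation}\label{Eq:had}
\Upsilon_n(A)+\int\log|\det\Psi|=-\sum_{i=1}^dH_n(a_i)-\int\log\frac{\prod_i|a_i\Psi|}{|\det(A\Psi)|}.
\end{equation}
The last integrand is non-negative by Hadamard's inequality. The stated limit follows from (\ref{Eq:lower}) and Lemma~\ref{Lem:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Let $\Upsilon_n(A_n)\to-\int\log|\det\Psi|$, and scale the rows $a_{ni}$ to lie in $\mathcal A_n$. By (\ref{Eq:lower}), each $H_n(a_{ni})$ tends to zero, and so does the last integral in (\ref{Eq:had}). The scaling of step (i) multiplies $a_{ni}$ by $e^{-H_n(a_{ni})}\to1$, so it does not affect the conclusions. Proposition~\ref{Prop:row} and Lemma~\ref{Lem:DSS}(iii) give (\ref{Eq:filter})--(\ref{Eq:density}) for some maps $\pi_n$, with $|k_{ni}|\le\sqrt{np_n}$.

Suppose that $\pi_n$ fails to be injective along a subsequence. Then $\det(A_n\Psi)\to0$ and $\prod_i|a_{ni}\Psi|\to1$ in measure, so the last integral in (\ref{Eq:had}) tends to infinity. Hence $\pi_n$ is a permutation for all large $n$.
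\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:free}]
A scalar polynomial $g$ of degree at most $p$ satisfies $\sum_k|g_k|\le2^p\exp\int\log|g|$ (Mahler, 1960). So every non-zero row satisfies (\ref{Eq:flat}) with $M_n=\sqrt d\,2^{p_n}$. For this choice, \textbf{(A.3)} follows from $p_n\to\infty$ and $p_n^3=o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:sharp}]
Let $e^{-V}$ be the logistic density, scaled so that $\E V(\epsilon_0)=0$. Then $V'$ and $V''$ are bounded and $\E V'(\epsilon_0)=0$. Put
\[
g(z)=\sum_{k=1}^pg_kz^k,\quad g_k=\avg V'(\epsilon_t)\epsilon_{t-k},\qquad
P(z)=\sum_{t=1}^n\epsilon_tz^t,\quad W(z)=\sum_{t=p+1}^nV'(\epsilon_t)z^t.
\]
For $a=1-\theta g$ we have $\int\log|a|\ge\log|a(0)|=0$. Taylor's formula therefore gives
\begin{equation}\label{Eq:taylor}
\Upsilon_n(a)\ge-\avg V(\epsilon_t)+\theta\|g\|_2^2-C\theta^2N^{-1}\|gP\|_2^2.
\end{equation}
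The first term tends to zero in probability. The summands of $g_k$ are martingale differences, so $\E\|g\|_2^2=(p/N)\,\E V'(\epsilon_0)^2\,\E\epsilon_0^2$ has a positive limit.

The polynomial $g$ is the part of $W\bar P/N$ with frequencies $1,\ldots,p$. By M.~Riesz's theorem, such partial sum operators are uniformly bounded on $L^4(\T)$. Also $\E|W(z)|^8+\E|P(z)|^8\le Cn^4$ on $\T$. Hence $\E\int|g|^4\le C$, and consequently $\E\|g\|_2^4\le C$ and $\E N^{-1}\|gP\|_2^2\le C$. By the Paley--Zygmund and Markov inequalities, the event
\[
c\le\|g\|_2^2\le C,\qquad N^{-1}\|gP\|_2^2\le C
\]
has probability bounded away from zero, for suitable constants. On this event, if $\theta>0$ is small and fixed, $a$ is admissible for large $n$, because $\|a\|_2^2=1+\theta^2\|g\|_2^2$ and $M_n\to1/\gamma>1$. By (\ref{Eq:taylor}), there is $\kappa>0$ with $\liminf\Prob(\sup_{\Theta_n}\Upsilon_n\ge\kappa)>0$. So with positive probability, $\sup_{\Theta_n}\Upsilon_n\ge\kappa$ infinitely often.

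On the other hand, an LCMLE satisfies $\Upsilon_n(\hat a_n)=\int\log|\hat a_n|$, by its scaling. Suppose that (\ref{Eq:filter}) holds. Then $\log|\hat a_n|\le o(1)$ outside sets of measure $\alpha_n\to0$. Jensen's inequality on those sets and (\ref{Eq:flat}) give
\[
\int\log|\hat a_n|\le o(1)+\alpha_n\Big(\log M_n+\int\log|\hat a_n|+\tfrac12\log\frac1{\alpha_n}\Big).
\]
As $M_n$ is bounded, $\limsup\Upsilon_n(\hat a_n)\le0$. This is impossible on the event just found.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:clip}]
It suffices to argue along subsequences on which $\pi_n$ is constant, and we relabel so that it is the identity. Inverting the matrix form of (\ref{Eq:filter}) shows that $s_{ni}z^{k_{ni}}\hat\psi_{ni}\to\psi_i$ in measure. With (\ref{Eq:shocks}), this gives for each fixed $K$
\[
v_n(K)\to\sum_i\big\|[\psi_i]_K\big\|_2^2\,\E[\epsilon_{0i}]_K^2
\le\sum_i\|\psi_i\|_2^2\,\E\epsilon_{0i}^2=\lim S_n^2.
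\]
Hence $\hat K_n\to\infty$ and $\limsup v_n(\hat K_n)\le\sum_i\|\psi_i\|_2^2\,\E\epsilon_{0i}^2$.

Since $\hat K_n\to\infty$, we still have $s_{ni}z^{k_{ni}}\tilde\psi_{ni}\to\psi_i$ in measure. Likewise $s_{ni}\tilde\epsilon_{ti}-\epsilon_{t-k_{ni},i}\to0$ in probability under the uniform law on $t$. Fatou's lemma gives
\[
\liminf\|\tilde\psi_{ni}\|_2^2\ge\|\psi_i\|_2^2>0,
\qquad
\liminf\avg\tilde\epsilon_{ti}^2\ge\E\epsilon_{0i}^2>0.
\]
The bound on $v_n(\hat K_n)$ forces each of these $2d$ sequences to converge to its lower bound. Therefore $|\tilde\psi_{ni}|^2$ and $\tilde\epsilon_{ti}^2$ are uniformly integrable. So is $\epsilon_{t-k_{ni},i}^2$, by the strong law of large numbers. Both assertions follow.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Berk, K. N. (1974). Consistent autoregressive spectral estimates. \emph{Ann. Statist.} 2, 489--502.
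\item Carlen, E. A. and Soffer, A. (1991). Entropy production by block variable summation and central limit theorems. \emph{Comm. Math. Phys.} 140, 339--371.
\item Chan, K.-S., Ho, L.-H. and Tong, H. (2006). A note on time-reversibility of multivariate linear processes. \emph{Biometrika} 93, 221--227.
\item Chen, Y. (2015). Semiparametric time series models with log-concave innovations: maximum likelihood estimation and its consistency. \emph{Scand. J. Statist.} 42, 1--31. arXiv:1111.6291.
\item Cheng, Q. (1992). On the unique representation of non-Gaussian linear processes. \emph{Ann. Statist.} 20, 1143--1145.
\item Davis, R. A. and Zhang, J. (2018). Semi-parametric estimation for non-Gaussian non-minimum phase ARMA models. \emph{J. Time Series Anal.} 39, 251--272.
\item Donoho, D. (1981). On minimum entropy deconvolution. In \emph{Applied Time Series Analysis II}, 565--608. Academic Press.
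\item D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.} 39, 702--730.
\item Gamboa, F. and Gassiat, E. (1996). Blind deconvolution of discrete linear systems. \emph{Ann. Statist.} 24, 1964--1981.
\item Gouri\'eroux, C., Monfort, A. and Renne, J.-P. (2020). Identification and estimation in non-fundamental structural VARMA models. \emph{Rev. Econ. Stud.} 87, 1915--1953.
\item Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
\item Lii, K. S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for nonGaussian linear processes. \emph{Ann. Statist.} 10, 1195--1208.
\item Mahler, K. (1960). An application of Jensen's formula to polynomials. \emph{Mathematika} 7, 98--100.
\item Naor, A. and Youssef, P. (2017). Restricted invertibility revisited. In \emph{A Journey Through Discrete Mathematics}, 657--691. Springer.
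\item Pham, D.-T. (2002). Mutual information approach to blind separation of stationary sources. \emph{IEEE Trans. Inform. Theory} 48, 1935--1946.
\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} 2015, 9594--9617.
\item Samworth, R. J. and Yuan, M. (2012). Independent component analysis via nonparametric maximum likelihood estimation. \emph{Ann. Statist.} 40, 2973--3002.
\item Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.
\item Spielman, D. A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. \emph{Israel J. Math.} 190, 83--91.
\item Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2, 101--112.
\item Sun, Q. and Donoho, D. (2021). Convex sparse blind deconvolution. arXiv:2106.07053.
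\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 73--205.
\item Velasco, C. and Lobato, I. N. (2018). Frequency domain minimum distance inference for possibly noninvertible and noncausal ARMA models. \emph{Ann. Statist.} 46, 555--579.
\item Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. \emph{Acta Math.} 98, 111--150.
\end{list}

\end{document}
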